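# Network Rigidity and Time-Optimal Cooperative Target Defense

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of defenders must simultaneously capture a slower intruder. Only some defenders sense the intruder, and each defender knows the relative positions of only its neighbors in a fixed, connected, undirected graph. We ask on which networks a consensus protocol can be as fast as a fully informed team. If the graph of sensing and communication links is generically bearing rigid, an explicit protocol with ideal sliding modes and a large enough gain attains the exact value of the full-information minimum-time game, from almost every initial configuration. If it is not, there is an open set of speeds and initial configurations on which every protocol with reciprocal attractive couplings, within prescribed bounds on the attraction, is slower by a fixed factor. Both results hold in every dimension $d\ge2$. In the plane the criterion is Laman's condition, which exchanges sensors for communication links one for one, down to two sensors. We also give a memoryless planar protocol that approaches the optimal time on rigid networks from generic initial configurations.

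## I. Introduction

Simultaneous capture of a slower intruder is well understood when every defender sees the intruder. The minimum capture time is explicit, and Apollonius circles describe the targets that can be defended [1]–[3].

Maity and Pourghorban [4] studied the problem when some defenders cannot sense the intruder and know only where their neighbors are. They proposed a normalized consensus protocol and derived a sufficient condition for capture from an eigenvalue of the network. They noted that consensus need not be optimal, and they asked for necessary conditions that would explain the tradeoff between sensing and communication.

Capture alone involves no such tradeoff. Normalized and signum protocols track a leader on any connected network once their gain exceeds the bound on its input [5], [6]; see [7] for finite-time convergence in several dimensions. Consensus has also been used to synchronize interceptors [8], and minimum-time rendezvous has been approached by message passing [9]. These works do not determine when a consensus protocol is optimal against an adversary.

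In this letter, we show that the deciding property is the rigidity of the graph formed by the sensing and communication links together.

- On a rigid network, one extra term makes the protocol of [4] an exactly optimal strategy of the full-information game, for generic initial positions and a large enough gain (Theorem 1). This also gives the exact winning conditions for point and half-space targets (Corollary 1).
- On any other network, no protocol with reciprocal attractive couplings approaches optimality for all speeds and generic initial positions, once bounds on the attraction are fixed (Theorem 2).
- In the plane, the memory used in Theorem 1 can be removed at an arbitrarily small loss (Theorem 3).

Several ingredients are borrowed. Holding a bearing fixed is the classical parallel pursuit strategy [2]. Bearing rigidity is the basis of formation control laws that stabilize, translate, and scale a prescribed shape [10], [11]. The fractional linear maps in Lemma 3 come from the geometry of matrices [12], and Theorem 3 uses the pinning effect of a rapidly oscillating energy [13].

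We have not found either direction of the characterization in earlier work. A feature of our protocol is that no agent computes or commands the rate at which the formation shrinks. The closed loop selects the largest rate that the speed limits allow.

## II. Problem Formulation

Agent $0$ is the intruder and agents $1,\dots,N$ are the defenders, with $N\ge2$. Their positions $x_i(t)\in\mathbb R^d$, $d\ge2$, are absolutely continuous, and
$$|\dot x_i|\le v_i,\qquad v_0>0,\qquad \Delta:=\min_{i\ge1}v_i-v_0>0. \tag{1}$$
The intruder's path is otherwise arbitrary. Relations involving derivatives hold for almost every $t$.

Put $\xi_i=x_i-x_0$. The *configuration* is $\xi=(\xi_1,\dots,\xi_N)\in\mathbb R^{dN}$. We write $\xi^0=\xi(0)$ and $\hat\xi=\xi/|\xi|$. The capture time $t^*$ is the first time at which $\xi=0$.

The defenders are joined by an undirected communication graph with $\ell$ links. Each of the $m$ defenders that sense the intruder is also joined to vertex $0$ by a sensing link. We call the resulting graph on $\{0,\dots,N\}$ the *network*, and write $j\sim i$ for adjacency. Defender $i$ measures $z_{ij}=x_j-x_i$ for $j\sim i$.

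**Assumption 1.** The communication graph is connected, and $m\ge1$.

This assumption is in force throughout. Our benchmark is
$$T^*=T(\xi^0),\qquad T(\xi)=\max_{i\ge1}\frac{|\xi_i|}{v_i-v_0}. \tag{2}$$
It is the value of the minimum-time game with full information. Pure pursuit guarantees $t^*\le T^*$. An intruder that runs straight away from the initial position of a maximizing defender guarantees $t^*\ge T^*$.

We now specify the class of protocols. Fix continuous functions $\underline\psi,\overline\psi$ on $[0,\infty)$ with $0<\underline\psi(r)\le\overline\psi(r)$ for $r>0$.

**Definition 1.** A motion satisfying (1) is of *consensus type* if the links carry vectors $\phi_{ij}(t)$, called couplings, with the following properties.

1. Reciprocity: $\phi_{ji}=-\phi_{ij}$.
2. Attraction: $\underline\psi(|z_{ij}|)\le\phi_{ij}\cdot z_{ij}/|z_{ij}|\le\overline\psi(|z_{ij}|)$ whenever $z_{ij}\ne0$.
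3. Each defender's velocity $\dot x_i$ is a nonnegative multiple of $F_i=\sum_{j\sim i}\phi_{ij}$ whenever $F_i\ne0$.

A protocol is of consensus type if all its motions are.

The first two conditions follow the passivity approach to coordination [14]. With suitable $\underline\psi$ and $\overline\psi$, the class contains the protocol of [4] and its variants with power-law, saturated, signum, or positive definite matrix couplings. The component of $\phi_{ij}$ perpendicular to the link may be arbitrarily large, and the couplings may depend on any information.

## III. Solution Approach: A Rigidity Problem

Orient each link $e=(i,j)$ arbitrarily. For $y\in\mathbb R^{dN}$, put $y_0=0$ and $z_e(y)=y_j-y_i$. We abbreviate $z_e(\xi)$ to $z_e$. Reciprocity gives
$$F\cdot y=-\sum_e\phi_e\cdot z_e(y). \tag{3}$$

For $p,q\in\mathbb R^d$, let $p\wedge q=qp^{\mathsf T}-pq^{\mathsf T}$. We give skew-symmetric matrices the inner product $\langle\Omega,\Omega'\rangle=\frac12\operatorname{tr}(\Omega^{\mathsf T}\Omega')$. Then $\langle\Omega,p\wedge q\rangle=q\cdot\Omega p$, and $|p\wedge q|$ is the area spanned by $p$ and $q$. The *bearing rigidity operator* is
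$$R(\xi)y=\big(z_e(\xi)\wedge z_e(y)\big)_e .$$
Its kernel consists of the displacements that keep every link parallel to itself. Note that $R(\xi)y=-R(y)\xi$ and $R(\xi)\xi=0$.

The network is *rigid* if the maximal rank of $R(\xi)$ is $dN-1$. A configuration is *regular* if the $N+1$ agents are at distinct points and $R(\xi)$ has maximal rank. The other configurations form the zero set of a nonzero polynomial, so almost every configuration is regular.

Rigidity is a combinatorial property [15], [16]. Replace each link by $d-1$ copies. The network is rigid if and only if one can select $dN-1$ copies so that any $n\ge2$ vertices span at most $dn-d-1$ of them. For $d=2$ this is Laman's condition.

For a rigid network and a regular $\xi^0$, the number
$$\sigma=\min\{|R(\hat\xi^0)y| : y\perp\xi^0,\ |y|=1\}$$
is positive. We measure the change of shape by $\delta=|\hat\xi-\hat\xi^0|$. Projecting $\hat\xi$ onto the orthogonal complement of $\xi^0$ gives
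$$|R(\hat\xi^0)\hat\xi|\ge\sigma\delta\sqrt{1-\delta^2/4}. \tag{4}$$

### A. Constant-Bearing Consensus Protocol

Let $\operatorname{Sgn}(p)=\{p/|p|\}$ for $p\ne0$, and let $\operatorname{Sgn}(0)$ be the closed unit ball. Fix weights $w_{ij}=w_{ji}>0$ and a gain $k>0$. The defenders follow
$$\dot x_i\in v_i\operatorname{Sgn}(F_i),\qquad \phi_{ij}=(w_{ij}I+k\,\Omega_{ij})z_{ij}, \tag{5}$$
where $\Omega_{ij}=\Omega_{ji}$ is a skew-symmetric matrix. Setting $k=0$ recovers the protocol of [4]. The new term is perpendicular to the link, so (5) is of consensus type whenever $\underline\psi(r)\le w_er\le\overline\psi(r)$ for all $e$ and $r$.

Let $g_e=z_e/|z_e|$ be the bearing of link $e$, and let $S_e=g_e(0)\wedge g_e(t)$. We use one of the choices
$$\Omega_e\in\operatorname{Sgn}(S_e), \tag{6a}$$
$$\Omega_e=S_e/\max\{\varepsilon,|S_e|\},\qquad\varepsilon>0, \tag{6b}$$
with $\phi_e=0$ when $z_e=0$. A defender needs only its current measurements and the initial bearings of its own links.

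We interpret (6a) as an ideal sliding mode in the equivalent-control sense [17]: a motion is a solution if (5) and (6a) hold for some measurable $\Omega(t)$. This differs from averaging the headings produced by a chattering relay, which can waste speed. The boundary-layer version (6b) has continuous couplings. Its solutions therefore exist by the standard theory of differential inclusions, and they include all Filippov solutions.

Define the symmetric matrix $W$ by $\xi^{\mathsf T}W\xi=\sum_ew_e|z_e|^2$. It is positive definite because the network is connected. By (3),
$$F=-W\xi-kR(\xi)^{\mathsf T}\Omega,\qquad F\cdot\xi=-\xi^{\mathsf T}W\xi. \tag{7}$$

The analysis uses two lemmas. The first is a form of the usual sliding-mode estimate [5], [6].

**Lemma 1.** Let $\dot x_i\in v_i\operatorname{Sgn}(F_i)$ for $i\ge1$, and let $|\dot x_0|\le v_0$.

1. If $|\dot x_0+y_i|\le v_i$ for all $i\ge1$, then $F\cdot\dot\xi\ge F\cdot y$.
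2. If $F$ is a positive multiple of $-(q+kP)$, where $q,P\in\mathbb R^{dN}$, then
$$P\cdot\dot\xi\le-\Delta|P|+\frac2k\sum_iv_i|q_i| .$$

**Lemma 2.** Consider a solution of (5) whose agents start at distinct points. Suppose that locally absolutely continuous functions $h_e(t)$ satisfy
$$|z_e|^2\dot h_e=\langle\Omega_e,z_e\wedge\dot z_e\rangle. \tag{8}$$
Put $B=\sum_e|z_e(\hat\xi^0)|^2h_e$ and $P=R(\hat\xi)^{\mathsf T}\Omega$.

1. There are $\delta_0,C>0$ such that, before capture and while $\delta\le\delta_0$,
$$|\xi|\dot B\le-\Delta|P|+\frac2k\sum_iv_i|(W\hat\xi)_i|+C\delta|\Omega|. \tag{9}$$
The constants are independent of $k$ and $\Omega$, and locally uniform in $\xi^0$.
2. There are $\eta_0,C'>0$, depending only on the weighted network, the speeds, and $k$, with the following property. If $\eta\le\eta_0$, and $\delta\le\eta$ and $|h_e|\le\eta$ hold for all $t<t^*$, then $t^*\le(1+C'\eta)T^*$.

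*Proof.* Both lemmas are proved in Appendix A. ∎

## IV. Optimality Analysis

For an intruder velocity $u$ with $|u|\le v_0$, define
$$\mu(u)=\max\{\mu : |u-\mu\xi_i^0|\le v_i\text{ for all }i\ge1\}.$$
This is the largest rate at which the initial formation can shrink onto the intruder without changing shape. The triangle inequality gives $\mu(u)\ge1/T^*$.

**Theorem 1.** Let the network be rigid, let $\xi^0$ be regular, and let
$$k>\frac{2}{\sigma\Delta}\sum_{i=1}^Nv_i|(W\hat\xi^0)_i| . \tag{10}$$

1. For every intruder path, (5) with (6a) has exactly one motion up to capture, namely
$$\xi(t)=\lambda(t)\xi^0,\qquad\lambda(t)=1-\int_0^t\mu(\dot x_0(\tau))\,d\tau. \tag{11}$$
In particular $t^*\le T^*$, so the protocol attains the value of the full-information game.
2. For all small $\varepsilon>0$, every solution of (5) with (6b) satisfies $t^*\le(1+C\varepsilon)T^*$. Neither $C$ nor the range of $\varepsilon$ depends on the intruder's path.

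*Proof.* We treat (6a) as the case $\varepsilon=0$. Positive constants $c$ and $C$ may change from line to line. They do not depend on $\varepsilon$ or on the intruder's path.

*Step 1: the shape is preserved.* Let $\theta_e$ be the angle between $z_e(0)$ and $z_e(t)$. Take $\delta_0$ so small that $\delta\le\delta_0$ implies $z_e\ne0$ and $\theta_e<\pi/2$. Put
$$h_e=\int_0^{\theta_e}\min\Big\{1,\frac{\sin\theta}{\varepsilon}\Big\}\,d\theta ,$$
with $h_e=\theta_e$ if $\varepsilon=0$.

When $\theta_e>0$, the vector $\Omega_ez_e$ has length $|z_e|\,dh_e/d\theta_e$ and points in the direction in which $\theta_e$ increases. This gives (8). At almost every time with $\theta_e=0$, we have $\dot\theta_e=0$ and $z_e\wedge\dot z_e=0$, so (8) holds there too.

Next we bound $|P|$ from below. Both choices in (6) satisfy $\langle\Omega_e,S_e\rangle\ge|S_e|-\varepsilon$. By the antisymmetry of $R$,
$$|P|\,\delta\ge P\cdot(\hat\xi-\hat\xi^0)=\langle\Omega,R(\hat\xi^0)\hat\xi\rangle\ge|R(\hat\xi^0)\hat\xi|-C\varepsilon .$$
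Combining this with (4) and (9), we obtain for $0<\delta\le\delta_0$
$$|\xi|\dot B\le-\sigma\Delta+\frac2k\sum_iv_i|(W\hat\xi^0)_i|+C\Big(\delta+\frac\varepsilon\delta\Big).$$
By (10), we can reduce $\delta_0$ and choose $C_1$ so that $\dot B<0$ whenever $C_1\varepsilon<\delta\le\delta_0$.

Since $\theta_e-2\varepsilon\le h_e\le\theta_e$, inequality (4) also gives
$$c\delta-C\varepsilon\le B\le C_2\delta\qquad\text{for }\delta\le\delta_0 .$$
Thus $B$ starts at zero and decreases whenever it exceeds $C_1C_2\varepsilon$. It follows that $\delta\le C\varepsilon$ for as long as $\delta\le\delta_0$. For small $\varepsilon$, the level $\delta_0$ is therefore never reached, and
$$\delta\le C\varepsilon,\qquad|h_e|\le C\varepsilon\qquad\text{for all }t<t^*.$$
Part 2 now follows from Lemma 2.

*Step 2: the rate is maximal.* Let $\varepsilon=0$. Step 1 gives $\xi=\lambda\xi^0$, so $\dot x_i=\dot x_0+\dot\lambda\xi_i^0$. The speed limits imply $-\dot\lambda\le\mu(\dot x_0)$.

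For the reverse inequality, apply Lemma 1 with $y=-\mu(\dot x_0)\xi^0$ to get
$$\big(\dot\lambda+\mu(\dot x_0)\big)\,F\cdot\xi^0\ge0 .$$
By (7), $F\cdot\xi^0<0$. Hence $-\dot\lambda\ge\mu(\dot x_0)$, and every solution obeys (11).

*Step 3: the motion (11) is a solution.* At a given time, let $a$ be the least index $a\ge1$ with $|\dot x_a|=v_a$. It exists because $\mu$ is maximal. Then
$$-\mu\,\dot x_a\cdot\xi_a^0=\dot x_a\cdot(\dot x_a-\dot x_0)>0 .$$
Put $q=W\hat\xi^0$. Define $G\in\mathbb R^{dN}$ by $G_a=\beta\dot x_a$ and $G_i=0$ for $i\ne a$. Since $q\cdot\xi^0>0$, we can choose $\beta>0$ so that $(G+q)\cdot\xi^0=0$. By construction, $\dot x_i\in v_i\operatorname{Sgn}(G_i)$ for every defender.

The vector $P=-(G+q)/k$ is orthogonal to $\ker R(\hat\xi^0)=\mathbb R\xi^0$. Hence $P=R(\hat\xi^0)^{\mathsf T}\Omega$, and the least-norm such $\Omega$ satisfies $|\Omega|\le|P|/\sigma$. Because $P\cdot\dot\xi=0$, Lemma 1 applied to $G$ and condition (10) give $|P|<\sigma$.

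Thus $|\Omega_e|<1$, and (6a) holds because $S_e=0$. This $\Omega$ is measurable in time, and (7) gives $F=|\xi|G$. So (5) holds as well. ∎

**Remark 1.** The speeds of the other agents enter a defender's law only through the threshold (10). That threshold is continuous in $\xi^0$, so one gain serves any compact set of regular configurations. Under (11) all distances decrease, and no two agents meet before $t^*$.

**Remark 2.** If the intruder has constant velocity $u$, then (11) gives $t^*=1/\mu(u)$. Any strategy that captures at time $t$ must satisfy $|ut-\xi_i^0|\le v_it$ for all $i\ge1$, so $t\ge1/\mu(u)$. Against such an intruder, the protocol matches a team that knows the path in advance.

### A. Defense of a Target

The defenders *win* if they capture the intruder strictly before it reaches the target. Define the Apollonius balls
$$A_i=\{p : v_i|p-x_0(0)|\le v_0|p-x_i(0)|\}.$$

**Corollary 1.** If the target meets some $A_i$, the defenders cannot force a win, even with full information. Conversely, let the network be rigid and let the target miss every $A_i$.

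1. If the target is a closed half-space and the hypotheses of Theorem 1 hold, then (5) with (6a) wins.
2. Suppose the target is a point $\mathcal T$ known to the sensing defenders, and $(x_i(0)-\mathcal T)_{i\ge1}$ is regular. Then the defenders win by running (5) in two phases, with a virtual point in place of the intruder.

*Proof.* Suppose the intruder runs straight to $p\in A_i$ at full speed and arrives at time $t_b$. If defender $i$ met it at a time $t<t_b$, we would have
$$|p-x_i(0)|\le v_it+v_0(t_b-t)<v_it_b ,$$
which contradicts $p\in A_i$.

For part 1, each velocity $u$ has a defender $a$ with $|u-\mu(u)\xi_a^0|=v_a$. This implies $x_0(0)+u/\mu(u)\in A_a$. Since $\int_0^t\mu\,d\tau\le1$ up to capture, the identity
$$x_0(t)=x_0(0)+\int_0^t\frac{\dot x_0}{\mu(\dot x_0)}\,\mu(\dot x_0)\,d\tau$$
places the intruder in the convex hull of $\bigcup_iA_i$. That hull misses the half-space.

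For part 2, take $\mathcal T=0$. The sensing defenders first use $0$ in place of $x_0$, with (6a) and a gain satisfying (10) for this configuration. By Remark 2, the team gathers at $0$ at time $\max_{i\ge1}|x_i(0)|/v_i$. This is less than $|x_0(0)|/v_0$, because $0\notin A_i$ for every $i$. Each defender detects this instant, since its links vanish, and sets $k=0$.

The sensing defenders then use the point $\beta x_0$, where $\beta$ starts at $0$ and $\dot\beta=\Delta/(2|x_0|)$. While $\beta\le1$, this point has speed at most $v_0+\Delta/2$, so it is slower than every defender. Relative to it, $\xi^{\mathsf T}W\xi$ has derivative $-2F\cdot\dot\xi\le0$. The team therefore stays on this point.

Finally, $\int dt/|x_0|$ diverges, whether the intruder reaches $0$ in finite time or never does. Hence $\beta$ reaches $1$, and capture occurs, before any breach. ∎

### B. Necessity of Rigidity

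A nonrigid network has a bearing-preserving displacement other than scaling. At a suitable configuration, such a displacement moves every defender away from the intruder, and yet the couplings favor it.

**Lemma 3.** If the network is not rigid, there are a regular configuration $\xi$, a vector $y\in\ker R(\xi)$, and a defender $a$ such that

- (i) $\xi_i\cdot y_i>0$ for every defender $i$;
- (ii) $z_e(\xi)\cdot z_e(y)<0$ for every link $e$ at $a$;
- (iii) $\displaystyle\sum_{e\ni a}\underline\psi(|z_e(\xi)|)\,|z_e(y)|>\sum_{e\not\ni a}\overline\psi(|z_e(\xi)|)\,|z_e(y)|$.

*Proof.* See Appendix B. ∎

**Theorem 2.** Suppose the network is not rigid, and fix $\underline\psi$ and $\overline\psi$. There are $\gamma>0$, a nonempty open set of initial configurations, and a nonempty open set of speed vectors satisfying (1), for which every motion of consensus type has
$$t^*\ge(1+\gamma)T^* .$$
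This holds for every intruder path.

*Proof.* Let $\bar\xi,\bar y$ be given by Lemma 3. The rank of $R$ is constant near $\bar\xi$, so the orthogonal projection $y(\xi)$ of $\bar y$ onto $\ker R(\xi)$ is continuous there. Hence (i)–(iii) hold on a closed ball $\mathcal B$ of regular configurations around $\bar\xi$. By compactness, there is $\chi>0$ such that the angle between $\xi_i$ and $y_i(\xi)$ is at most $\pi/2-\chi$ on $\mathcal B$.

Suppose $\xi(t)\in\mathcal B$, and write $y=y(\xi(t))$. Each $z_e(y)$ is parallel to $z_e$, so the perpendicular components of the couplings drop out of (3). The attraction condition, (ii), and (iii) then give $F\cdot y>0$.

Some defender therefore has $F_i\cdot y_i>0$, and hence $\dot x_i\cdot y_i\ge0$. For this defender,
$$\dot x_i\cdot\xi_i/|\xi_i|\ge-v_i\cos\chi .$$

Let $D=\frac1N\sum_i|\xi_i|/v_i$ and $\nu=v_0/\min_{i\ge1}v_i$. We always have $\dot D\ge-1-\nu$. While $\xi\in\mathcal B$, this improves to
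$$\dot D\ge-1-\nu+\frac{1-\cos\chi}{N}.$$
If $\xi^0$ is near $\bar\xi$ and all speeds are at most $2|\bar\xi|$, the motion stays in $\mathcal B$ for a fixed time $t_0>0$. No capture occurs in $\mathcal B$. Integrating up to capture, if it occurs, gives
$$(1+\nu)\,t^*\ge D(0)+2\gamma,\qquad\gamma:=\frac{t_0(1-\cos\chi)}{2N}.$$
As $\xi^0\to\bar\xi$, $v_i\to|\bar\xi_i|$ for $i\ge1$, and $v_0\to0$, both $D(0)$ and $T^*$ tend to $1$, and $\nu$ tends to $0$. The claim holds for all data close enough to this limit. ∎

**Remark 3.** The delay can decide the game. A point target at distance $v_0(1+\gamma/2)T^*$ from the intruder is safe with full information, but a straight run breaches it against every protocol of consensus type.

**Remark 4.** Theorem 2 does not assert a gap for every choice of speeds, such as equal defender speeds. Nor does it cover strategies outside Definition 1, such as relaying the intruder's position and heading directly for it.

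### C. Sensing versus Communication

**Corollary 2.** Suppose $\underline\psi(r)\le w_er\le\overline\psi(r)$ for all $e$ and $r$. The following are equivalent.

1. The network is rigid.
2. For all speeds satisfying (1) and almost every $\xi^0$, some protocol of consensus type guarantees $t^*\le T^*$.
3. For all such speeds, almost every $\xi^0$, and every $\gamma>0$, some protocol of consensus type guarantees $t^*\le(1+\gamma)T^*$.

These conditions require
$$m\ge2,\qquad(d-1)(m+\ell)\ge dN-1. \tag{12}$$
For $d=2$ and every $2\le m\le N$, they hold on some network with exactly $\ell=2N-1-m$ communication links.

*Proof.* Theorem 1 gives 1 ⇒ 2, the implication 2 ⇒ 3 is immediate, and Theorem 2 gives 3 ⇒ 1.

Each link contributes at most $d-1$ to the rank of $R$, which gives the second inequality in (12). If only defender $1$ senses, then $y=(\xi_1,\dots,\xi_1)$ lies in $\ker R(\xi)$. At a regular configuration it is not a multiple of $\xi$, so the network is not rigid.

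For the last claim, join defender $1$ to vertex $0$. Join each $i\in\{2,\dots,m\}$ to $0$ and $i-1$, and each $i>m$ to $i-1$ and $i-2$. This uses $2N-1-m$ communication links. The link $\{0,1\}$ leaves one degree of freedom for a kernel vector $y$. At a generic configuration, two nonparallel links then determine each further $y_i$, so the kernel has dimension one. ∎

In the plane, a sensor can thus be exchanged for exactly one communication link until two sensors remain. Algebraic connectivity does not decide optimality. A complete communication graph with one sensor fails the criterion. The chain of triangles above with $m=2$ passes it, although with unit weights its algebraic connectivity is of order $N^{-2}$.

### D. A Memoryless Protocol

The protocol of [4] has no memory, whereas (6) stores the initial bearings. In the plane we can instead make many closely spaced bearings attractive.

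Let $d=2$. Each link contributes one row to $R$, so a rigid network has a rigid spanning subgraph $H$ with $2N-1$ links. In this subsection, $\theta_e$ is the polar angle of $z_e$ in a common frame, and $J$ is the rotation by $\pi/2$. For an even integer $K$, set
$$\Omega_e=\sin(K\theta_e)\,J\quad(e\in H),\qquad\Omega_e=0\quad(e\notin H). \tag{13}$$
Both ends of a link obtain the same $\Omega_e$ because $K$ is even. The couplings are continuous, so solutions exist.

**Theorem 3.** Let $d=2$ and let the network be rigid. Fix the speeds and a compact set of initial configurations that are regular for $H$. There are $k$, $C$, and $K_0$ such that, for every even $K\ge K_0$, every solution of (5) with (13) starting in this set satisfies
$$t^*\le(1+C/K)\,T^* .$$

*Proof.* Let $\varphi=(K\theta_e)_{e\in H}$, chosen continuous in time. Relation (8) holds with $h_e=-\cos(\varphi_e)/K$ on $H$ and $h_e=0$ elsewhere. Put
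$$E(\varphi)=KB=-\sum_{e\in H}|z_e(\hat\xi^0)|^2\cos\varphi_e .$$
Let $\rho$ be the distance from $\varphi$ to the lattice $\pi\mathbb Z^{H}$, so that $|\Omega|\ge2\rho/\pi$.

The rows of $R$ indexed by $H$ are independent. Hence, for small $\delta_0$, we have $|P|\ge c|\Omega|$ while $\delta\le\delta_0$, and the last term of (9) is at most $\Delta|P|/2$. In the time variable $s$ given by $ds=K\,dt/|\xi|$, it follows that
$$\frac{dE}{ds}\le-2c_1\rho+\frac{C_1}{k},\qquad\Big|\frac{d\varphi}{ds}\Big|\le L .$$
The positive constants $c_1,C_1,L,\delta_0$ are independent of $k$ and $K$, and uniform on the compact set.

Put $b=c_1/(2L)$. Choose $r<1/2$ so that, on the ball of radius $r$ around each lattice point, $E$ differs from its value at the center by at most $b/4$. Then fix $k\ge C_1/(c_1r)$. Outside these balls,
$$\frac{dE}{ds}\le-2b\,\rho\,\Big|\frac{d\varphi}{ds}\Big| . \tag{14}$$
Since $E$ is bounded, each excursion of $\varphi$ outside the balls has bounded length.

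A passage from one ball to a different one covers a length of at least $1$ with $\rho\ge1/2$. By (14), it lowers $E$ by at least $b$. The value of $E$ at the new center is therefore lower than at the old center by at least $b/2$, so the number of passages is bounded.

These two bounds give $|\varphi(t)-\varphi(0)|\le C$, with $C$ independent of $K$ and $t$. The bearings in $H$ thus change by at most $C/K$. Inequality (4), applied to $H$, gives $\delta=O(1/K)$. For large $K$, the level $\delta_0$ is never reached. Lemma 2 with $\eta=O(1/K)$ completes the proof. ∎

## V. Illustrative Examples

### A. Rigid Networks

Consider the first two scenarios of [4]. The intruder starts at $(-5,10)$ with speed $0.1$, and the defenders start at $(5,5)$, $(-5,-5)$, $(-5,5)$, and $(5,-5)$.

In the homogeneous scenario, the network is complete and all defenders have unit speed. The configuration is regular, and Theorem 1 guarantees capture by $\sqrt{325}/0.9\approx20.03$. The guarantee in [4] is $48.41$.

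In the heterogeneous scenario, the speeds are $1.3$, $1.4$, $1.5$, and $1.4$. Only defenders 1 and 4 sense, and the link $\{1,2\}$ is absent. The network is a chain of three nondegenerate triangles with $7=2N-1$ links. Theorem 1 guarantees capture by $\sqrt{325}/1.3\approx13.87$, compared with $46.93$ in [4]. No strategy can improve either of our guarantees.

### B. A Nonrigid Network

Place a stationary intruder at the origin of a line. Defender 1 senses it, starts at $1$, and has speed $1$. Defender 2 sees only defender 1, starts at $1/2$, and has speed $1/2$. Both could reach the intruder at time $1$.

Under the protocol of [4], defender 2 first moves away from the intruder. It turns back at time $1/3$ and arrives at time $5/3$. Lemma 3 shows that every nonrigid network has a similar obstruction.

## VI. Conclusion

We characterized the networks on which protocols with reciprocal attractive couplings attain the full-information capture time, for all speeds with faster defenders and almost all initial positions. They are exactly the bearing rigid networks. On these networks an explicit local protocol is optimal, and it yields the exact winning conditions for point and half-space targets. Open questions include the size of the delay on a given nonrigid network, the corresponding criterion for equal defender speeds, and the defense of general convex targets.

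## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* We have $F_i\cdot\dot x_i=v_i|F_i|\ge F_i\cdot(\dot x_0+y_i)$. Summing over $i$ gives part 1.

For part 2, we may assume $F=-(q+kP)$. Then
$$-kP_i\cdot\dot\xi_i=F_i\cdot\dot\xi_i+q_i\cdot\dot\xi_i\ge(v_i-v_0)\big(k|P_i|-|q_i|\big)-(v_i+v_0)|q_i| .$$
The right side is at least $k\Delta|P_i|-2v_i|q_i|$. Sum over $i$ and use $\sum_i|P_i|\ge|P|$. ∎

*Lemma 2.* By (8),
$$|\xi|\dot B=\sum_e\frac{|z_e(\hat\xi^0)|^2}{|z_e(\hat\xi)|^2}\,\big\langle\Omega_e,z_e(\hat\xi)\wedge z_e(\dot\xi)\big\rangle .$$
For small $\delta$ each quotient is $1+O(\delta)$, and $\dot\xi$ is bounded. The sum is therefore $P\cdot\dot\xi+O(\delta|\Omega|)$. By (7), Lemma 1 applies with $q=W\hat\xi$, which gives (9).

For part 2, put
$$U=\xi^{\mathsf T}W\xi+2k\sum_e|z_e|^2h_e=(1+O(\eta))\,\xi^{\mathsf T}W\xi .$$
Equations (7) and (8) give $\dot U=-2F\cdot\dot\xi+O(\eta|\xi|)$. The vector $y=-\xi/T(\xi)$ satisfies $|y_i|\le v_i-v_0$. Lemma 1 and (7) therefore give $F\cdot\dot\xi\ge\xi^{\mathsf T}W\xi/T(\xi)$, and so
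$$\frac{d}{dt}\sqrt U\le-\frac{\sqrt{\xi^{\mathsf T}W\xi}}{T(\xi)}+O(\eta).$$
The quotient is a positive Lipschitz function of $\hat\xi$. Since $\delta\le\eta$, the right side is at most $-(1-O(\eta))\sqrt{U(0)}/T^*$. Integration proves the claim. ∎

### B. Proof of Lemma 3

*Step 1: a defender whose bearing from the intruder can change.* Choose a regular $\xi$ with $\xi_1,\dots,\xi_N$ pairwise nonparallel. Since the network is not rigid, there is $y\in\ker R(\xi)$ that is not a multiple of $\xi$.

Suppose $y_i=\tau_i\xi_i$ for every defender. On a communication link $\{i,j\}$, the kernel condition becomes $(\tau_i-\tau_j)\,\xi_i\wedge\xi_j=0$. Assumption 1 then forces all the $\tau_i$ to be equal, a contradiction. Hence some defender $a$ has $\xi_a\wedge y_a\ne0$. It has at least one neighbor, and vertex $0$ is not among its neighbors.

For $n\in\mathbb R^d$, define planar points $\zeta_i=(n\cdot\xi_i,\ n\cdot y_i)$, with $\zeta_0=0$. If $j\sim a$, then $y_j-y_a=\tau(\xi_j-\xi_a)$ for some $\tau$, and
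$$\det[\zeta_a\ \ \zeta_j]=\big(n\cdot(\xi_j-\xi_a)\big)\big(n\cdot(\tau\xi_a-y_a)\big).$$
Neither factor vanishes identically in $n$. We can therefore fix $n$ so that $\zeta_0,\dots,\zeta_N$ are distinct and all these determinants are nonzero.

Choose linear coordinates on $\mathbb R^2$ in which $\zeta_a=(1,0)$, and write $\zeta_i=(p_i,q_i)$ in these coordinates. Then $q_j\ne0$ for every $j\sim a$. If $q_i=0$ and $i\notin\{0,a\}$, then $p_i\notin\{0,1\}$.

*Step 2: transformations that preserve the kernel condition.* Let $X_i=[\xi_i\ \ y_i]\in\mathbb R^{d\times2}$, with $X_0=0$. The condition $R(\xi)y=0$ says that $X_j-X_i$ has rank at most one on every link. For $M_1\in\mathbb R^{d\times d}$, $M_2\in\mathbb R^{2\times d}$, and $M_3\in\mathbb R^{2\times2}$, define
$$[\xi_i'\ \ y_i']=M_1X_i(I+M_2X_i)^{-1}M_3 , \tag{15}$$
whenever the inverses exist. This map fixes $X_0=0$. The identity
$$X(I+M_2X)^{-1}-Y(I+M_2Y)^{-1}=(I+XM_2)^{-1}(X-Y)(I+M_2Y)^{-1}$$
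shows that $R(\xi')y'=0$ for all such parameters.

Regularity of $\xi'$ is the nonvanishing of a rational function of $(M_1,M_2,M_3)$. That function is nonzero at $(I,0,I)$, so $\xi'$ is regular for a dense set of parameters. Conditions (i)–(iii) are open in the parameters. It therefore suffices to satisfy them for one choice of parameters, even if the resulting $\xi'$ is not regular.

*Step 3: choice of the parameters.* Let $\mathbf e$ be a unit vector. Take $M_1=\mathbf e\,n^{\mathsf T}$, $M_2=c\,n^{\mathsf T}$, and $M_3=[\alpha\ \ \beta]$, where $c,\alpha,\beta\in\mathbb R^2$. Then (15) becomes
$$\xi_i'=\frac{\alpha\cdot\zeta_i}{1+c\cdot\zeta_i}\,\mathbf e,\qquad y_i'=\frac{\beta\cdot\zeta_i}{1+c\cdot\zeta_i}\,\mathbf e .$$
The three linear forms are arbitrary. We choose them so that $\xi_i'=f_i\mathbf e$ and $y_i'=g_i\mathbf e$, where
$$f_i=\frac{q_i+\eta^2p_i}{1-(1-\eta)p_i+Lq_i},\qquad g_i=\frac{q_i+\kappa p_i}{1-(1-\eta)p_i+Lq_i}.$$
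Fix $L$ so large that $1-p_i+Lq_i$ has the sign of $q_i$ whenever $q_i\ne0$. Fix $\kappa>0$ so small that $\kappa|p_i|<|q_i|$ whenever $q_i\ne0$. Now let $\eta\downarrow0$.

For $i\ne a$, the denominators have nonzero limits, so $f_i$ and $g_i$ stay bounded. For $j\sim a$, the limit of $f_j$ is positive. For defender $a$ itself,
$$f_a=\eta\to0,\qquad g_a=\kappa/\eta\to+\infty .$$

For small $\eta$ and every defender $i$, the two numerators have the same sign: that of $q_i$ if $q_i\ne0$, and that of $p_i$ otherwise. This gives (i). For $j\sim a$, we have $f_j-f_a>0$ and $g_j-g_a<0$, which gives (ii). Finally, the lengths $|f_j-f_a|$ have positive limits while $|g_j-g_a|\to\infty$. The left side of (iii) therefore tends to infinity, and the right side stays bounded. ∎
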